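# Parameter-free Optimal Rates for Semi-Norm Contractions without Local Linearity, with Applications to $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Naskar, Thoppe, and Gupta proved that Polyak–Ruppert averaging gives a parameter-free $\tilde O(1/\sqrt{NT})$ rate for semi-norm contractive iterations with $N$ agents and $T$ Markovian samples per agent. Their update must be affine near the solution, which for $Q$-learning excludes tied optimal actions. We remove both this restriction and the logarithmic factor. With one universal *non-monotone* stepsize sequence, the same iteration and the same average have error $O(1/\sqrt{NT}+1/T)$ for all Lipschitz updates. No non-increasing stepsize sequence has this property. If each sample may be evaluated at two points, a batched recursion also attains the sharp leading constant, using $T^{1/3}$ communication rounds and assumptions strictly weaker than theirs. Applications include asynchronous average-reward $Q$-learning in unichain models.

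## 1 Introduction

Many reinforcement learning (RL) algorithms take the form
$$Q_{t+1}=Q_t+\alpha_t[h(Q_t,y_t)-Q_t],$$
where $(y_t)$ is a Markov chain and the mean of $h$ contracts a semi-norm. The best possible error after $T$ samples has order $1/\sqrt T$. The stepsize $c/t$ reaches this order, at least up to logarithms, but only when $c$ exceeds a threshold that depends on the unknown model (Chen et al. 2025; Kar et al. 2026).

Iterate averaging (Polyak and Juditsky 1992) is the classical way to avoid such tuning. Building on Li et al. (2023), Naskar, Thoppe, and Gupta (2025), henceforth NTG, extended it to distributed semi-norm contractions. For $\alpha_t=(t+1)^{-\alpha}$ with $\alpha\in(1/2,1)$, their main theorem bounds the expected error by
$$O\Big(\sqrt{\tfrac{\ln T}{NT}}+\tfrac{\ln T}{T^{\alpha}}\Big).\tag{1}$$
It assumes that $h$ is exactly affine near the solution, that an order inequality holds, and that a rate for the raw iterates is already known. The Gaussian approximation of Rubtsov et al. (2026) for averaged $Q$-learning likewise needs an optimality gap. Such conditions address a real obstacle: at a kink, a constant stepsize $\alpha$ creates a bias of order $\sqrt\alpha$, which averaging does not remove (Zhang et al. 2024).

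Other algorithms tolerate kinks. Mou et al. (2022) obtain instance-dependent bounds for the variance-reduced method ROOT-SA, with IID data and problem-dependent tuning. They ask whether the leading constant can be made equal to one. For independent samples, Diakonikolas (2026) gives high-probability residual bounds for an anchored method that does not use the contraction factor. Shehu (2026) gives logarithm-free rates in Hilbert spaces when the map is affine or a bound on that factor is known. Sarkar and Aggarwal (2026) treat non-expansive maps and finite Markov chains, up to logarithms and with known mixing parameters.

| Reference | Markov data | Kinks allowed | No tuning | No logarithm in leading term | Unit constant |
|---|---|---|---|---|---|
| Mou et al. (2022) | ✗ | ✓ | ✗ | ✓ | ✗ |
| Chen et al. (2025) | ✓ | ✓ | ✗ | ✗ | ✗ |
| NTG | ✓ | ✗ | ✓ | ✗ | ✗ |
| Kar et al. (2026) | ✗ | ✓ | ✗ | ✓ | ✗ |
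| Sarkar and Aggarwal (2026) | ✓ | ✓ | ✗ | ✗ | ✗ |
| **Theorem 3.2** | ✓ | ✓ | ✓ | ✓ | ✗ |
| **Theorem 3.6** | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Guarantees of order $1/\sqrt T$. The two 2026 entries also cover some non-contractive maps.*

The **main contributions** are the following.

1. A **universal sawtooth stepsize** makes ordinary Polyak–Ruppert averaging achieve $O(1/\sqrt{NT}+1/T)$. It needs no local linearity, order structure, or assumed raw-iterate rate.
2. **Non-monotonicity is necessary.** Every non-increasing schedule misses the $1/\sqrt T$ rate on a one-state $Q$-learning problem, and NTG's schedule loses a power of $T$ there.
3. A batched form of ROOT-SA achieves the **unit leading constant**, with no tuning and with Markovian data.
4. We obtain a parameter-free, logarithm-free rate for **asynchronous average-reward $Q$-learning**, a case that NTG list as open and do not treat.

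## 2 Problem Setup and Our Goal

We use NTG's distributed model. Let $\upsilon$ be a semi-norm on $\mathbb R^d$ with kernel $E$. Agent $i\in[N]$ has a measurable map $h_i:\mathbb R^d\times\mathcal Y\to\mathbb R^d$ and observes a Markov chain $(y^i_t)$ with stationary law $\eta_i$. The chains are mutually independent and unaffected by the algorithm. Put
$$H_i(Q)=\mathbb E_{y\sim\eta_i}h_i(Q,y),\qquad H=\frac1N\sum_iH_i,\qquad \hat h_t(Q)=\frac1N\sum_ih_i(Q,y_t^i).$$
We assume that $\upsilon(H(Q)-H(Q'))\le\beta\,\upsilon(Q-Q')$ for some $\beta\in[0,1)$, and write $\mu=1-\beta$.

By Banach's theorem on $\mathbb R^d/E$, for each $z$ the map $H+z$ has a fixed point $\Phi(z)$ modulo $E$, and
$$\upsilon(\Phi(z)-\Phi(z'))\le\upsilon(z-z')/\mu.\tag{2}$$
The target is $Q^*=\Phi(0)$. From a deterministic $Q_0$, the standard iteration and its average are
$$Q_{t+1}=Q_t+\alpha_t[\hat h_t(Q_t)-Q_t],\qquad \bar Q_T=\frac1T\sum_{t<T}Q_t.\tag{3}$$
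Our goal is an error of order $1/\sqrt{NT}$ without knowledge of the horizon or of any problem parameter.

**Notation.** Let $\mathcal F_t=\sigma(y_k^i:k<t,\ i\in[N])$ and $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. For a random vector $X$, write
$$\|X\|:=(\mathbb E\,\upsilon(X)^2)^{1/2}\ \ge\ \mathbb E\,\upsilon(X).$$
Fix $\kappa\ge1$ such that every martingale difference sequence satisfies
$$\Big\|\sum_jD_j\Big\|^2\le\kappa^2\sum_j\|D_j\|^2.\tag{4}$$
John's theorem allows $\kappa=\sqrt d$. For the sup norm and the span semi-norm one can take $\kappa^2=O(\ln 2d)$ (Pinelis 1994). The symbols $C$ and $\lesssim$ involve only absolute constants.

## 3 Main Results and RL Applications

Section 3.1 states the general results, and Section 3.2 specializes them to $Q$-learning.

### 3.1 Parameter-Free Rates for General Semi-Norm Contractions

- $\mathcal B_1$ **(Growth around the solution).** There are $\sigma>0$ and $L\ge1$ such that, for all $i,Q,y$,
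$$\upsilon(h_i(Q^*,y)-H_i(Q^*))\le\sigma,\qquad \upsilon(h_i(Q,y)-h_i(Q^*,y))\le L\,\upsilon(Q-Q^*).$$
- $\mathcal B_2$ **(Mixing).** For all $i$ and $s\le t$, we have $\|\mathbb P(y_t^i\in\cdot|\mathcal F_s)-\eta_i\|_{\rm TV}\le C_E\rho^{t-s}$. Without loss of generality, $C_E\ge1$ and $\rho\in[1/2,1)$. Set $\tau=C_E/(1-\rho)$.
- $\mathcal B_3$ **(Regularity).** Either every $h_i(\cdot,y)$ is $L$-Lipschitz in $\upsilon$, or every $(y^i_t)_t$ is IID.

**Remark 3.1.** NTG's hypotheses imply $\mathcal B_1$ and $\mathcal B_2$. The latter is their mixing assumption. For the former, they assume $h_i(Q,y)=b_i(Q,y)+A_i(Q,y)Q$, and their bounds give $\upsilon(b_i)\le C_b$ and $\upsilon(A_ix)\le C_A\upsilon(x)$. They also assume that $A_i,b_i$ do not depend on $Q$ when $\upsilon(Q-Q^*)<C_*$. So $\mathcal B_1$ holds with $\sigma=2C_b+2C_A\upsilon(Q^*)$ and $L=\max\{1,C_A+\sigma/C_*\}$.

Define the *sawtooth stepsize* by $\alpha_0=1$ and
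$$\alpha_t=\frac{\sqrt n}{(t-n+n^{2/3})^{3/2}}\qquad\text{for } n\le t<2n,\quad n=1,2,4,8,\dots\tag{5}$$
In each cycle it falls from $n^{-1/2}$ to about $1/n$.

**Theorem 3.2.** *Assume $\mathcal B_1$–$\mathcal B_3$ and run (3) with the stepsize (5). For all $N,T\ge1$,*
$$\|\bar Q_T-Q^*\|\le\frac1T\sum_{t<T}\|Q_t-Q^*\|\lesssim\frac{\kappa\tau\sigma}{\mu^{5/2}\sqrt{NT}}+\frac{t_*R}{\mu T}.$$
*Here $t_*$ is the least power of two above $C(\kappa\tau L)^4\mu^{-6}$, and $R=(\upsilon(Q_0-Q^*)+\sigma t_*)L^{t_*}$.*

**Remark 3.3 (Rate and stepsize).** Both terms of (1) are improved. The order $1/\sqrt{NT}$ is optimal, because the problem class contains mean estimation. When $L=1$, as in discounted $Q$-learning, all constants are polynomial. Restarted schedules are familiar in optimization (Loshchilov and Hutter 2017), as are horizon-dependent schedules that improve the last iterate (Ge et al. 2019; Jain et al. 2019). The particular profile (5) is chosen so that each cycle has $\sum\alpha_t\gtrsim n^{1/6}$ and yet $\sum\sqrt{\alpha_t}\le4\sqrt n$.

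For the converse, consider synchronous $Q$-learning with one state, two actions, discount $\gamma\in(0,1)$, and IID uniform signs $y_t$:
$$h(Q,y)=(y,-y)+\gamma\max\{Q(1),Q(2)\}\,(1,1),\qquad Q_0=(1,1),\qquad N=1.\tag{6}$$
Here $Q^*=0$, and $\mathcal B_1$–$\mathcal B_3$ hold in the sup norm with $L=\sigma=1$.

**Theorem 3.4.** *Run (3) on the problem (6).*

*(a) For every non-increasing sequence $(\alpha_t)$ in $(0,1]$, there is a $\gamma$ with $\limsup_T\sqrt T\,\mathbb E\|\bar Q_T\|_\infty=\infty$.*

*(b) If $\alpha_t=(t+1)^{-\alpha}$ with $\alpha\in(0,1)$, then $\liminf_TT^{\alpha/2}\,\mathbb E\|\bar Q_T\|_\infty>0$ for every $\gamma$.*

**Remark 3.5.** By (b), the bound (1) is false for NTG's stepsize when ties are allowed. By (a), no other universal non-increasing stepsize, such as one of order $(\ln t)/t$, yields Theorem 3.2.

We now turn to the leading constant. Define the noise at the solution and its average:
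$$\omega_t=\hat h_t(Q^*)-H(Q^*),\qquad\bar\omega_T=\frac1T\sum_{t<T}\omega_t.$$
Our benchmark is $\Phi(\bar\omega_T)$, the exact solution of the equation perturbed by this noise alone.

Split time into blocks $I_k=\{t:(k-1)^3\le t<k^3\}$, whose sizes satisfy $k^2\le n_k\le3k^2$. Let $\hat H_k=n_k^{-1}\sum_{t\in I_k}\hat h_t$. From $X_0=X_1=Q_0$, compute
$$X_{k+1}=\hat H_k(X_k)+\lambda_k\big[X_k-\hat H_k(X_{k-1})\big],\qquad\lambda_k=(1-1/k)^3.\tag{7}$$
At time $T$, report $\hat Q_T=X_{K+1}$, where $K=\lfloor T^{1/3}\rfloor$.

This is the ROOT-SA update of Mou et al. (2022), run with unit stepsize on growing batches. It is also closely related to speedy $Q$-learning (Azar et al. 2011). It uses two evaluations per sample, $O(d)$ memory per agent, and $K$ communication rounds.

**Theorem 3.6.** *Assume only $\mathcal B_1$ and $\mathcal B_2$. For all $N,T\ge1$,*
$$\|\hat Q_T-\Phi(\bar\omega_T)\|\le r_T:=\frac{C\kappa^3\tau^2L\sigma}{\mu^2\sqrt N\,T^{2/3}}+\frac{C'}{T},$$
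*where $C'$ depends only on $\mu,\kappa,\tau,L,\sigma$, and $\upsilon(Q_0-Q^*)$.*

**Corollary 3.7.** *Under the same assumptions,*
$$\mathbb E\,\upsilon(\hat Q_T-Q^*)\le\frac{\mathbb E\,\upsilon(\bar\omega_T)}{1-\beta}+r_T=O\Big(\frac1{\sqrt{NT}}+\frac1T\Big).$$
*Suppose also that, in $\mathbb R^d/E$ and for fixed $N$, we have $\sqrt T\bar\omega_T\Rightarrow Z$ and $H$ has one-sided directional derivatives $H'(v)$ at $Q^*$. Then $\sqrt T(\hat Q_T-Q^*)\Rightarrow\Psi(Z)$, where $\Psi(z)$ is the unique solution of $v=H'(v)+z$.*

**Remark 3.8 (Sharpness).** For $h(Q,y)=\beta Q+y$ with IID data, the task is to estimate a mean. The local asymptotic minimax theorem (van der Vaart 1998) then shows that the coefficient $1/(1-\beta)$ cannot be lowered. If $H$ is differentiable at $Q^*$, then $\Psi(Z)=(I-H')^{-1}Z$ is the classical Polyak–Ruppert limit. At a kink the limit need not be Gaussian, and we do not claim that it is exactly minimax.

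### 3.2 Reinforcement Learning Applications

Agent $i$ has a finite MDP $(\mathcal S,\mathcal A,P_i,\mathcal R_i)$ with $|\mathcal R_i|\le R_{\max}$. Write $x=(s,a)$ and $V_Q(s)=\max_aQ(s,a)$.

In the asynchronous setting, $y_t^i=(x_t^i,s_{t+1}^i)$ comes from a fixed behavior policy. We assume that the state-action chains are irreducible and aperiodic, with common constants in $\mathcal B_2$ and stationary frequencies $\nu_i(x)\ge\nu_{\min}>0$. Optimal policies need not be unique.

**Discounted $Q$-learning.** Let $h_i(Q,(x,s'))$ be $Q$ with its $x$-th entry replaced by $\mathcal R_i(x)+\gamma V_Q(s')$. The fixed point $Q^*$ of $H$ is the optimal $Q$-function when the agents share an MDP.

**Theorem 3.9.** *Theorems 3.2 and 3.6 apply in the sup norm with $L=1$ and $\mu=\nu_{\min}(1-\gamma)$. This remains true if the maximum in $V_Q$ is replaced by any sup-norm non-expansive function, such as log-sum-exp or the value of a matrix game.*

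**Average-reward $Q$-learning.** Let $P$ and $\mathcal R$ be the averages of the $P_i$ and the $\mathcal R_i$. Assume that $P$ is unichain, meaning that each deterministic stationary policy has a single recurrent class. Let $Q^*[z]$ solve $Q=\mathcal R+z+PV_Q$ modulo constant vectors, and put $Q^*=Q^*[0]$. We use the lazy operator
$$H(Q)=\tfrac12(Q+\mathcal R+PV_Q).\tag{8}$$

With synchronous IID samples $y(x)\sim P_i(\cdot|x)$, take $h_i(Q,y)(x)=\frac12[Q(x)+\mathcal R_i(x)+V_Q(y(x))]$.

With asynchronous samples, let $\hat{\mathcal T}^i_kQ(x)$ be the mean of $\mathcal R_i(x)+V_Q(s^i_{t+1})$ over the times $t\in I_k$ with $x_t^i=x$. If there are no such times, let it be $Q(x)$. Run (7) with $\hat H_k(Q)=\frac12[Q+\frac1N\sum_i\hat{\mathcal T}_k^iQ]$.

**Theorem 3.10.** *(a) In the synchronous case, (3) with the stepsize (5) gives $\mathbb E\|\bar Q_T-Q^*\|_{\rm sp}=O(1/\sqrt{NT}+1/T)$.*

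*(b) In the asynchronous case, $\mathbb E\|\hat Q_T-Q^*[z_T]\|_{\rm sp}=O(T^{-2/3})$, where*
$$z_T(x)=\frac1{NT}\sum_i\sum_{t<T}\frac{\mathbf 1\{x_t^i=x\}}{\nu_i(x)}\big[V_{Q^*}(s^i_{t+1})-P_iV_{Q^*}(x)\big].$$
*Consequently, $\mathbb E\|\hat Q_T-Q^*\|_{\rm sp}=O(1/\sqrt{NT}+T^{-2/3})$.*

*The constants depend only on $P,\mathcal R,R_{\max},Q_0$ and, in (b), on $\tau,\nu_{\min}$.*

For comparison, Chen et al. (2026) obtain $\tilde O(\varepsilon^{-2})$ sample complexity under a reachability condition. Kar et al. (2026) cover the larger weakly communicating class, with synchronous samples and a model-dependent stepsize.

## 4 Proof Outline

The upper bounds rest on four lemmas. They and all the theorems are proved in the Appendix.

**Step 1 (Weighted noise sums).** A martingale decomposition controls Markovian noise without a logarithmic look-back window.

**Lemma 4.1.** *Assume $\mathcal B_2$. For each $Q$, let $f_i(Q,\cdot)$ have $\eta_i$-mean zero and satisfy $\upsilon(f_i(Q,y))\le B(Q)$. Let $Q$ be $\mathcal F_s$-measurable, let $(w_t)_{t\ge s}$ be finitely many deterministic non-negative weights, and put $S=\sum_tw_t\frac1N\sum_if_i(Q,y_t^i)$. Then*
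$$\|S-\mathbb E_sS\|\le6\kappa\tau\Big(\frac{\mathbb EB(Q)^2}{N}\sum_tw_t^2\Big)^{1/2},\qquad\upsilon(\mathbb E_sS)\le2B(Q)C_E\sum_tw_t\rho^{t-s}.$$

**Step 2 (An envelope for arbitrary stepsizes).** The error stays below any envelope that dominates the current noise level and falls more slowly than the contraction permits. The envelope may jump upward.

**Lemma 4.2.** *Assume $\mathcal B_1$–$\mathcal B_3$. Let $\bar\alpha=c\,(\mu/(\kappa\tau L))^2$ for a small absolute constant $c\le1$. Consider (3) with deterministic stepsizes in $(0,1]$. Suppose that $b_{t_0}\ge\|Q_{t_0}-Q^*\|$ and, for all $t\ge t_0$,*
$$\alpha_t\le\bar\alpha,\qquad b_t\ge\kappa\tau\sigma\sqrt{\alpha_t/N}+\sigma C_E\rho^t,\qquad b_{t+1}\ge(1-\mu\alpha_t/4)b_t.$$
*Then $\|Q_t-Q^*\|\lesssim b_t/\mu$ for all $t\ge t_0$.*

For (5), such an envelope can follow $\sqrt{\alpha_t}$ until $\alpha_t$ is about $\mu^{-3}/n$, and then stay flat until the cycle ends. Only the analysis uses this switching point.

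**Step 3 (Tracking the benchmark).** For the recursion (7), define
$$\Omega_k=\hat H_k(Q^*)-H(Q^*),\qquad\Xi_k(Q)=\hat H_k(Q)-H(Q)-\Omega_k,\qquad W_k=k^{-3}\sum_{j\le k}n_j\Omega_j.$$
Let $\mathcal G_k=\mathcal F_{(k-1)^3}$. The next lemma applies to any $\mathcal G_{k+1}$-measurable random maps $\hat H_k$.

**Lemma 4.3.** *Let $0<a\le b$ and $A\ge1$. Suppose that, for all $k\ge1$ and all $\mathcal G_k$-measurable $Q$,*

*(i) $\|W_k\|\le ak^{-3/2}+bk^{-3}$ and $\|\Omega_k\|\le ak^{-1}+bk^{-2}$;*

*(ii) $\|\Xi_k(Q)\|\le Ak^{-1}\|Q-Q^*\|$ and $\|\mathbb E[\Xi_k(Q)|\mathcal G_k]\|\le Ak^{-2}\|Q-Q^*\|$.*

*Then $\|X_{k+1}-\Phi(W_k)\|\le C\kappa Aa\mu^{-2}k^{-2}+b'k^{-3}$, where $b'$ depends only on $\mu,\kappa,A,b$, and $\upsilon(Q_0-Q^*)$.*

**Step 4 (A semi-norm for unichain models).** Neither algorithm uses $\upsilon$, so we are free to choose it depending on the MDP.

**Lemma 4.4.** *If $P$ is unichain, then (8) is a contraction in a semi-norm equivalent to the span.*

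The idea of obtaining such a contraction from laziness is due to Chen et al. (2026), who work under their reachability condition. Our proof combines a support-growth argument from consensus theory (Charron-Bost et al. 2015) with a Rota–Strang (1960) norm.

## 5 Conclusions and Future Directions

Polyak–Ruppert averaging attains the optimal rate at kinks without tuning, but a universal stepsize that achieves this cannot be non-increasing. A second evaluation per sample also gives the unit leading constant.

The constants leave room for improvement. We do not claim that the factor $\mu^{-5/2}$ in Theorem 3.2 is optimal. The coefficients of $1/T$ can be exponential in the problem parameters, as NTG's transient constant can. The semi-norm of Lemma 4.4 does not give minimax dependence on the MDP. It is also open whether one evaluation per sample can give the unit constant.

## Appendix A: Proofs of the General Results

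Write $\xi_t(Q)=\hat h_t(Q)-H(Q)-\omega_t$. This is the average over agents of
$$f_i(Q,y)=h_i(Q,y)-h_i(Q^*,y)-H_i(Q)+H_i(Q^*)$$
at $y=y_t^i$. These functions have $\eta_i$-mean zero and are bounded in $\upsilon$ by $2L\upsilon(Q-Q^*)$.

### Proof of Lemma 4.1

For $s\le r\le t$, Assumption $\mathcal B_2$ gives
$$\upsilon(\mathbb E_rf_i(Q,y_t^i))\le2B(Q)C_E\rho^{t-r}.\tag{9}$$
This also holds trivially for $r=t+1$. Taking $r=s$ proves the second claim.

Let $D_r^i=\sum_{t\ge r}w_t(\mathbb E_{r+1}-\mathbb E_r)f_i(Q,y_t^i)$, so that $S-\mathbb E_sS=\frac1N\sum_{r\ge s}\sum_iD_r^i$. The chains are independent, so the $D_r^i$ form a martingale difference sequence when ordered lexicographically by $(r,i)$. By (9) and $\rho\ge1/2$,
$$\upsilon(D_r^i)\le6B(Q)C_E\sum_{t\ge r}w_t\rho^{t-r}.$$
Young's convolution inequality gives $\sum_r\upsilon(D_r^i)^2\le36B(Q)^2\tau^2\sum_tw_t^2$. Now apply (4). ∎

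### Proof of Lemma 4.2

Let $e_t=\|Q_t-Q^*\|$. We use an averaged noise sequence, a standard device (Wainwright 2019; Bravo and Cominetti 2024):
$$U_{t_0}=0,\qquad U_{t+1}=(1-\alpha_t)U_t+\alpha_t[\omega_t+\xi_t(Q_t)].$$
Fix $t>t_0$ and $M\ge1$, and suppose that $e_r\le Mb_r$ for $t_0\le r<t$. We first show that
$$\|U_t\|\le C_1\big(1+\kappa\tau L\sqrt{\bar\alpha}\,M\big)b_t\tag{10}$$
for an absolute constant $C_1\ge1$ that does not depend on $c$ or $M$. All sums below are restricted to indices in $[t_0,t)$.

*Weights.* We have $U_t=\sum_kw_k[\omega_k+\xi_k(Q_k)]$, where $w_k=\alpha_k\prod_{j=k+1}^{t-1}(1-\alpha_j)\le\alpha_k$. The envelope satisfies $b_k\le b_t\prod_{j=k}^{t-1}(1-\alpha_j/4)^{-1}$. Since $(1-\alpha)(1-\alpha/4)^{-2}\le1-\alpha/2$, it follows for $p=1,2$ that
$$\sum_kw_kb_k^p\le2b_t^p\sum_k\alpha_k\prod_{j=k+1}^{t-1}(1-\alpha_j/2)\le4b_t^p.\tag{11}$$

Put $v_r=C_E\sum_{k\ge r}w_k\rho^{k-r}$. Since $\bar\alpha\le1-\rho$, we have $\rho/(1-\bar\alpha/4)\le\tilde\rho:=(1+\rho)/2$. Hence $v_rb_r\le C_E\sum_{k\ge r}w_kb_k\tilde\rho^{k-r}$. Young's inequality and (11) yield
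$$\sum_rv_rb_r\le8\tau b_t,\qquad\Big(\sum_rv_r^2b_r^2\Big)^{1/2}\le4\tau\sqrt{\bar\alpha}\,b_t.\tag{12}$$

*Additive noise.* Lemma 4.1 with $s=0$, followed by (11), gives
$$\Big\|\sum_kw_k\omega_k\Big\|\lesssim\Big(\sum_kw_kb_k^2\Big)^{1/2}+\sum_kw_kb_k\lesssim b_t.$$
The same lemma gives $\alpha_r\|\omega_r\|\lesssim\sqrt{\bar\alpha}\,b_r$. Since $L\sqrt{\bar\alpha}\le1$, for $t_0\le r<t$ we obtain
$$\|Q_{r+1}-Q_r\|\le\alpha_r(2Le_r+\|\omega_r\|)\lesssim\sqrt{\bar\alpha}\,Mb_r\le2\sqrt{\bar\alpha}\,Mb_{r+1}.\tag{13}$$

*State-dependent noise.* For deterministic $Q$ and $r\le k+1$, define the random function $g_{r,k}(Q)=\mathbb E_r\xi_k(Q)$. By (9),
$$\upsilon(g_{r,k}(Q))\le4LC_E\rho^{k-r}\upsilon(Q-Q^*).$$
For $r\le k$ we also have
$$\upsilon(g_{r,k}(Q)-g_{r,k}(Q'))\le4LC_E\rho^{k-r}\upsilon(Q-Q').$$
In the Lipschitz case of $\mathcal B_3$, this follows by applying (9) to $f_i(Q,\cdot)-f_i(Q',\cdot)$. In the IID case, $g_{r,k}=0$.

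Since $g_{k+1,k}=\xi_k$, telescoping gives
$$\xi_k(Q_k)=\sum_{r=t_0}^k(g_{r+1,k}-g_{r,k})(Q_r)+\sum_{r=t_0+1}^k[g_{r,k}(Q_r)-g_{r,k}(Q_{r-1})]+g_{t_0,k}(Q_{t_0}).$$
Multiply by $w_k$, sum over $k$, and group terms by $r$. The first part becomes a martingale sum, because $Q_r$ is $\mathcal F_r$-measurable. By (4), (12), and (13),
$$\Big\|\sum_kw_k\xi_k(Q_k)\Big\|\lesssim\kappa L\Big(\sum_rv_r^2e_r^2\Big)^{1/2}+L\sum_{r>t_0}v_r\|Q_r-Q_{r-1}\|+Lv_{t_0}e_{t_0}\lesssim\kappa\tau L\sqrt{\bar\alpha}\,Mb_t.$$
This proves (10).

*Closing the induction.* Choose $M=5C_1/\mu$ and $c=(5C_1)^{-2}$. Applying (10) at each time up to $t$ gives $\|U_r\|\le2C_1b_r$ for $t_0\le r\le t$.

The sequence $Y_r=Q_r-U_r$ obeys $Y_{r+1}=(1-\alpha_r)Y_r+\alpha_rH(Y_r+U_r)$. Therefore
$$\|Y_{r+1}-Q^*\|\le(1-\mu\alpha_r)\|Y_r-Q^*\|+2C_1\alpha_rb_r.$$
If $\|Y_r-Q^*\|\le3C_1b_r/\mu$, the right side is at most $(1-\mu\alpha_r/3)\,3C_1b_r/\mu\le3C_1b_{r+1}/\mu$. This bound holds at $r=t_0$, so it holds at $r=t$. Thus $e_t\le3C_1b_t/\mu+2C_1b_t\le Mb_t$, which completes the induction on $t$. ∎

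### Proof of Theorem 3.2

Assumption $\mathcal B_1$ gives $\upsilon(Q_{t+1}-Q^*)\le L\upsilon(Q_t-Q^*)+\sigma$. Hence $\|Q_t-Q^*\|\le R$ for $t\le t_*$. Taking the constant in $t_*$ large enough ensures that every cycle length $n\ge t_*$ satisfies
$$n^{-1/2}\le\bar\alpha,\qquad\frac{27}{\mu^3n}\le(2n)^{-1/2},\qquad e^{-\mu(n^{1/6}-1)/2}\le\frac14.\tag{14}$$

For $t\ge t_*$ in the cycle $[n,2n)$, define
$$a_t=\max\Big\{\alpha_t,\frac{27}{\mu^3n}\Big\},\qquad\Pi_t=\prod_{k=t_*}^{t-1}\Big(1-\frac{\mu\alpha_k}4\Big),\qquad b_t=\kappa\tau\sigma\sqrt{\frac{a_t}N}+R\,\Pi_t.$$
We claim that $\sqrt{a_{t+1}}\ge(1-\mu\alpha_t/4)\sqrt{a_t}$. There are three cases.

- If $t=2n-1$, then $\alpha_t\le1/n$. So $a_t=27/(\mu^3n)\le\alpha_{2n}\le a_{t+1}$ by (14).
- If $t<2n-1$ and $\alpha_t\le27/(\mu^3n)$, then $a_{t+1}=a_t$.
- Otherwise $a_t=\alpha_t$. With $x=t-n+n^{2/3}$, we have $x\alpha_t=(n\alpha_t)^{1/3}\ge3/\mu$. Hence
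$$\sqrt{a_{t+1}/a_t}\ge(1+1/x)^{-3/4}\ge1-\frac3{4x}\ge1-\frac{\mu\alpha_t}4.$$

We also have $R\ge\sigma C_E$, and $\Pi_t\ge\rho^t$ because $\bar\alpha\le1-\rho$. So Lemma 4.2 applies with $t_0=t_*$, and $\|Q_t-Q^*\|\lesssim b_t/\mu$ for $t\ge t_*$.

It remains to sum the envelope. Comparison with integrals gives
$$\sum_{t=n}^{2n-1}\sqrt{\alpha_t}\le n^{1/4}\sum_{j=1}^nj^{-3/4}\le4\sqrt n,\qquad\sum_{t=n}^{2n-1}\alpha_t\ge2n^{1/6}-2.$$
Summing the first bound over cycles gives $\sum_{t_*\le t<T}\sqrt{a_t}\lesssim\mu^{-3/2}\sqrt T$. By the second bound and (14), $\Pi_t$ shrinks by a factor of at least four per cycle, while cycle lengths double. Thus $\sum_{t\ge t_*}\Pi_t\le2t_*$. Add the first $t_*$ errors and divide by $T$. ∎

### Proof of Theorem 3.4

Let $D_t=(Q_t(1)-Q_t(2))/2$ and $M_t=(Q_t(1)+Q_t(2))/2$. Then $D_0=0$, $M_0=1$, and
$$D_{t+1}=(1-\alpha_t)D_t+\alpha_ty_t,\qquad M_{t+1}=(1-(1-\gamma)\alpha_t)M_t+\gamma\alpha_t|D_t|.$$
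In particular, $M_t\ge0$ and $\|\bar Q_T\|_\infty\ge T^{-1}\sum_{t<T}M_t$.

Suppose first that $\sum_t\alpha_t=\infty$. For $k<t$, monotonicity gives $\alpha_k^2\ge\frac{\alpha_t}2[1-(1-\alpha_k)^2]$. Hence, for all $t$ beyond some $t_1$,
$$\mathbb ED_t^2=\sum_{k<t}\alpha_k^2\prod_{j=k+1}^{t-1}(1-\alpha_j)^2\ge\frac{\alpha_t}2\Big[1-\prod_{j<t}(1-\alpha_j)^2\Big]\ge\frac{\alpha_t}4.$$
Khintchine's inequality gives $\mathbb E|D_t|\ge(\mathbb ED_t^2/2)^{1/2}\ge\sqrt{\alpha_t}/3$. Therefore, for all large $t$,
$$\mathbb EM_t\ge\frac{\gamma\sqrt{\alpha_t}}3\sum_{k=t_1}^{t-1}\alpha_k\prod_{j=k+1}^{t-1}(1-\alpha_j)\ge\frac{\gamma\sqrt{\alpha_t}}6.$$
So $\mathbb E\|\bar Q_T\|_\infty\ge\gamma\sqrt{\alpha_T}/12$ for all large $T$. This proves (b). It also proves (a) when $t\alpha_t$ is unbounded, since then $\sum_{k\le t}\alpha_k\ge t\alpha_t$ forces the series to diverge.

In the remaining case, $\alpha_t\le B/(t+1)$ for some $B\ge1$. Choose $1-\gamma=1/(8B)$. For every $t<T$,
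$$M_t\ge\prod_{k<T}\Big(1-\frac1{8(k+1)}\Big)\ge(eT)^{-1/4},$$
which completes (a). ∎

### Proof of Lemma 4.3

Call a constant *admissible* if it depends only on $\mu,\kappa,A,b$, and $\upsilon(Q_0-Q^*)$.

*Error identity.* Since $\lambda_1=0$ and $1-\lambda_k=n_k/k^3$, induction in (7) gives
$$X_{k+1}=H(X_k)+W_k+R_k,\qquad R_k=k^{-3}\sum_{j\le k}j^3\big[\Xi_j(X_j)-\lambda_j\Xi_j(X_{j-1})\big].\tag{15}$$
Let $\epsilon_j=\|X_j-Q^*\|$ and $m_j=\epsilon_j+\epsilon_{j-1}$. Both $X_j$ and $X_{j-1}$ are $\mathcal G_j$-measurable. Split each summand of $R_k$ into its conditional mean and a martingale difference. Then (ii), (4), and (15) give
$$k^3\|R_k\|\le2\kappa A\Big(\sum_{j\le k}j^4m_j^2\Big)^{1/2}+A\sum_{j\le k}jm_j,\qquad\epsilon_{k+1}\le\beta\epsilon_k+\|W_k\|+\|R_k\|.\tag{16}$$

*Stability.* Let $k_0=\lceil C_2(\kappa A/\mu)^2\rceil$ for a large absolute constant $C_2$. By (16) and $a\le b$, the numbers $\epsilon_0,\dots,\epsilon_{k_0}$ have an admissible bound. So the indices $j\le k_0$ add at most an admissible constant $B_0$ to the bound on $k^3\|R_k\|$.

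Put $u_k=a_1k^{-3/2}+b_1k^{-3}$, where $a_1=6a/\mu$. Choose an admissible $b_1\ge6(b+B_0)/\mu$ large enough that $\epsilon_k\le u_k$ for $1\le k\le k_0$.

Suppose that $k\ge k_0$ and $\epsilon_j\le u_j$ for $1\le j\le k$. Then $m_j\le9u_j$ for $k_0<j\le k$. Moreover,
$$\sum_{k_0<j\le k}j^4u_j^2\lesssim a_1^2k^2+b_1^2/k_0,\qquad\sum_{k_0<j\le k}ju_j\lesssim a_1\sqrt k+b_1/k_0.$$
For $C_2$ large enough, it follows that
$$\|R_k\|\le B_0k^{-3}+C\kappa A\big(a_1k^{-2}+b_1k_0^{-1/2}k^{-3}\big)\le B_0k^{-3}+\mu u_k/3.\tag{17}$$
Also, $\|W_k\|+B_0k^{-3}\le\mu u_k/6$. Since $k\ge6/\mu$, we get
$$\epsilon_{k+1}\le(1-\mu/2)u_k\le(1-3/k)u_k\le u_{k+1}.$$
By induction, (17) holds for every $k\ge k_0$.

*Tracking.* Let $\delta_k=\|X_{k+1}-\Phi(W_k)\|$. By (15) and (2), for $k\ge2$,
$$\delta_k\le\beta\|X_k-\Phi(W_k)\|+\|R_k\|\le\beta\delta_{k-1}+\|W_k-W_{k-1}\|/\mu+\|R_k\|.$$
Since $W_k-W_{k-1}=(1-\lambda_k)(\Omega_k-W_{k-1})$, condition (i) gives $\|W_k-W_{k-1}\|\lesssim ak^{-2}+bk^{-3}$. Together with the first inequality in (17), this yields, for $k>k_0$,
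$$\delta_k\le\beta\delta_{k-1}+p_k,\qquad p_k=C\kappa Aa\mu^{-1}k^{-2}+b_2k^{-3},$$
with $b_2$ admissible. Enlarge $b_2$ so that $\delta_k\le2p_k/\mu$ for $k\le k_0$. For $k>k_0$, we have $\beta p_{k-1}\le(1-\mu/2)^2p_{k-1}\le(1-\mu/2)p_k$. Induction gives $\delta_k\le2p_k/\mu$ for all $k$. ∎

### Proof of Theorem 3.6

By Lemma 4.1, every interval $I$ of times satisfies
$$\Big\|\sum_{t\in I}\omega_t\Big\|\le6\kappa\tau\sigma\sqrt{|I|/N}+2\tau\sigma.\tag{18}$$
Here $W_k=\bar\omega_{k^3}$, so condition (i) of Lemma 4.3 holds with $b=6\kappa\tau\sigma$ and $a=b/\sqrt N$. Apply Lemma 4.1 again with $s=(k-1)^3$, weights $1/n_k$ on $I_k$, and $B(Q)=2L\upsilon(Q-Q^*)$. This gives (ii) with $A=16\kappa\tau L$.

For $K^3\le T<(K+1)^3$,
$$\bar\omega_T-W_K=\frac1T\sum_{t=K^3}^{T-1}\omega_t-\frac{T-K^3}TW_K.$$
By (18), $\|\bar\omega_T-W_K\|\lesssim aK^{-2}+bK^{-3}$. Combine this with (2), Lemma 4.3, and $K\ge T^{1/3}/2$. ∎

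### Proof of Corollary 3.7

The error bound follows from Theorem 3.6, (2), and (18).

For the limit, work in $\mathbb R^d/E$. The maps $G_s(v)=[H(Q^*+sv)-H(Q^*)]/s$ are $\beta$-contractions and converge pointwise to $H'$ as $s\downarrow0$. Thus $H'$ is a $\beta$-contraction, and $\Psi$ is well defined. The fixed point of $G_s+z$ is $\Psi_s(z)=[\Phi(sz)-Q^*]/s$, so
$$\upsilon(\Psi_s(z)-\Psi(z))\le\upsilon\big(G_s(\Psi(z))-H'(\Psi(z))\big)/\mu\to0.$$
Every $\Psi_s$ is $1/\mu$-Lipschitz, so the convergence is locally uniform. Hence
$$\sqrt T(\Phi(\bar\omega_T)-Q^*)=\Psi_{1/\sqrt T}(\sqrt T\bar\omega_T)\Rightarrow\Psi(Z).$$
Since $\sqrt T\,r_T\to0$, the same limit holds with $\hat Q_T$ in place of $\Phi(\bar\omega_T)$. ∎

## Appendix B: Proofs for the $Q$-Learning Applications

### Proof of Theorem 3.9

In all the stated cases, $|V_Q(s)-V_{Q'}(s)|\le\|Q-Q'\|_\infty$. So each $h_i(\cdot,y)$ is non-expansive. Bounded rewards give a finite $\sigma$. Finally,
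$$H_i(Q)(x)=(1-\nu_i(x))Q(x)+\nu_i(x)[\mathcal R_i(x)+\gamma P_iV_Q(x)],$$
so each $H_i$, and hence $H$, contracts by the factor $1-\nu_{\min}(1-\gamma)$. ∎

### Proof of Lemma 4.4

Let $d=|\mathcal S||\mathcal A|$. For a deterministic policy $\pi$, let $P^\pi$ be its transition matrix on state-action pairs. Let $\mathcal M$ be the finite set of matrices $(I+P^\pi)/2$.

Fix two distinct rows, and consider their supports in a product $M_1\cdots M_j$ of matrices from $\mathcal M$. The diagonals are positive, so these supports never shrink as $j$ grows. If they are disjoint and neither grows at the next step, they are disjoint closed sets for a single policy. This contradicts the unichain assumption. Hence the supports intersect by step $d$.

Every $d$-fold product therefore has Dobrushin coefficient below one. There are finitely many such products, so some $\beta\in(0,1)$ satisfies $\|M_1\cdots M_dv\|_{\rm sp}\le\beta^d\|v\|_{\rm sp}$ for all of them. Define
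$$\upsilon(v)=\sum_{j=0}^{d-1}\beta^{-j}\max_{M_1,\dots,M_j\in\mathcal M}\|M_1\cdots M_jv\|_{\rm sp}.$$
This semi-norm is equivalent to the span. Shifting the index shows that $\upsilon(Mv)\le\beta\upsilon(v)$ for $M\in\mathcal M$, and hence for $M$ in the convex hull of $\mathcal M$.

For each $s$, the number $V_Q(s)-V_{Q'}(s)$ is a convex combination of the numbers $(Q-Q')(s,a)$. A randomized policy is a mixture of deterministic ones. So $H(Q)-H(Q')=M(Q-Q')$ for some $M$ in that convex hull. ∎

### Proof of Theorem 3.10

Use the semi-norm of Lemma 4.4. For (a), the sample maps are non-expansive in the span, hence Lipschitz in $\upsilon$, and the data are IID. Theorem 3.2 applies.

For (b), we verify the conditions of Lemma 4.3. Fix $i,x,k$ and put $n=n_k$. Define
$$g(Q)=\hat{\mathcal T}_k^iQ(x)-\mathcal R_i(x)-P_iV_Q(x),\qquad\zeta=1-\frac1{n\nu_i(x)}\sum_{t\in I_k}\mathbf 1\{x_t^i=x\},$$
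$$m(Q)=\frac1{n\nu_i(x)}\sum_{t\in I_k}\mathbf 1\{x_t^i=x\}\big[V_Q(s_{t+1}^i)-P_iV_Q(x)\big].$$
Whether or not $x$ is visited, $(1-\zeta)g=m$. Therefore
$$g=m+\zeta m+\zeta^2g.\tag{19}$$

Let $Q$ be $\mathcal G_k$-measurable and write $\Delta=\|Q-Q^*\|_{\rm sp}$. Directly from the definitions, $|g(Q^*)|\le R_{\max}+\|Q^*\|_{\rm sp}$ and $|g(Q)-g(Q^*)|\le\Delta$. Conditionally on $\mathcal G_k$:

- $m(Q^*)$ is a sum of $n$ martingale differences, each of size $O(1/n)$.
- $m(Q)-m(Q^*)$ is a sum of $n$ martingale differences, each of size $O(\Delta/n)$.
- By the proof of Lemma 4.1, $\zeta$ is a sum of $n$ martingale differences of size $O(1/n)$, plus a term of size $O(1/n)$.

By Azuma's inequality, their conditional $L^4$ norms are $O(n^{-1/2})$, $O(\Delta n^{-1/2})$, and $O(n^{-1/2})$, respectively. Hölder's inequality in (19) then gives, in conditional $L^2$,
$$g(Q^*)=m(Q^*)+O(1/n),\qquad g(Q)-g(Q^*)=m(Q)-m(Q^*)+O(\Delta/n).$$

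Average over agents and collect the finitely many coordinates. The second relation gives condition (ii). The first gives $\|\Omega_k\|=O(1/k)$ and
$$\|2W_k-z_{k^3}\|\le k^{-3}\sum_{j\le k}n_j\,O(1/n_j)=O(k^{-2}).$$
The vector $z_T$ is an average of $NT$ bounded martingale differences. Thus $\|z_T\|=O(1/\sqrt{NT})$ and $\|z_T-z_{K^3}\|=O(K^{-2})$. In particular, condition (i) holds with $a=b=O(1)$.

Lemma 4.3 and (2) now yield $\|\hat Q_T-\Phi(z_T/2)\|=O(T^{-2/3})$. By (8), $\Phi(z/2)=Q^*[z]$, which proves the first claim of (b). The second follows from (2) and the bound on $\|z_T\|$. ∎
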